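\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}[theorem]{\textbf{Proposition}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\pf}[1][Proof]{\noindent\textit{#1:} }
\newcommand{\qed}{\phantom{.}\hfill$\square$\medskip}

\begin{document}

\title{The Minimum Distance of Structured LDPC Codes\\ with Three or More Diagonals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study binary LDPC codes of length $n$ and fixed design rate with a parity-check matrix $[\bC\,\vert\,\bM]$, where the square matrix $\bC$ has its non-zero entries on $w$ diagonals and $\bM$ has column weight $r$. For all fixed $w\geq 3$ and $r\geq 3$, we show that the largest minimum distance of such a code is $\Theta(n^{1-1/((w-1)(r-1)+1)})$. The upper bound applies in particular to every circulant $\bC$ of weight $w$. It is attained by an accumulator with $w-2$ extra diagonals of random bits. This matrix is not circulant, but it keeps the natural linear-time encoder. For $r=3$, one extra diagonal gives distance of order $n^{4/5}$, whereas the circulant of weight $2$ is known to allow only $O(n^{1/2+\epsilon})$. When $w$ and $r$ may grow with $n$, we show that the smallest value of $w+r$ compatible with a linear minimum distance is of order $\sqrt{\log n}$.
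\end{abstract}

\section{Introduction}

This paper is concerned with LDPC codes that have a parity-check matrix $[\bC\,\vert\,\bM]$ in which $\bM$ has column weight $r$ and the square matrix $\bC$ consists of a few diagonals. When $\bC$ is invertible and triangular, the parity bits are produced in linear time by a shift register with a few taps. The basic example is the accumulator, which has two adjacent diagonals. For its circulant version, Tillich and Z\'emor \cite{TZ06} showed that the minimum distance is typically $\Omega(n^{1-2/r})$ and always $O(n^{1-1/r})$. Arnault, Gaborit, Rozendaal, Saussay and Z\'emor \cite{A25a} lowered the second bound to $O(n^{1-1/(r-1)+\epsilon})$. One would like to know how much distance can be recovered without giving up this kind of encoder.

The question arises in multiparty computation, where fast encoding and a large minimum distance are both required. Expand-accumulate codes \cite{B22} keep the accumulator and reach linear distance with columns of logarithmic weight. The Silver codes \cite{CRR21} keep $r$ constant and add diagonals to $\bC$, near the main one. They were conjectured to have linear distance. This was refuted in \cite{RRT23}, where expand-convolute codes, based on a band of random coefficients, were proposed instead. A general limitation is due to Bazzi, Mahdian and Spielman \cite{BMS09}: a repeat-convolute code with repetition factor $r$ and $\mu$ bits of memory has distance $O(n^{1-1/r}\mu^{1/r})$. They also show that a second random interleaver gives linear distance, but the diagonal structure is then lost.

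These results leave open what a few diagonals placed far apart can achieve. We show that for any fixed number $w\geq3$ of diagonals and any fixed $r\geq3$, the best minimum distance is of order exactly $n^{\alpha}$, where
\[
\alpha=\alpha(w,r)=1-\frac{1}{(w-1)(r-1)+1}.
\]
So fixed values of $w$ and $r$ never give linear distance, but column weight $3$ is enough for distance $n^{1-\epsilon}$. We also show that linear distance requires $wr=\Omega(\log n)$, and that $w=r=\lceil\sqrt{\log n}\,\rceil$ suffices.

The main work is in the lower bound for fixed $w$ and $r$. We view the shift register as a growth process in dimension $w-1$, and prove that the cost of stopping it is governed by the surface of the region it has filled. The lattice picture of a sparse circulant was used for quantum codes in \cite{WP22,A25b}, and comparing volume with surface is the idea behind the bounds of \cite{BPT10} on local codes. Our block and contour arguments come from percolation theory, where the analogous estimate on finite clusters is that of Kesten and Zhang \cite{KZ90}.

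\section{Structured LDPC codes with $w$ diagonals: Main theorems}

Fix a design rate $R\in(0,1)$, and for large $n$ let $k=\lceil Rn\rceil$ and $m=n-k$. An \emph{$(n,w,r)$-structured code} is a binary code with a parity-check matrix $\bH=[\bC\,\vert\,\bM]$ such that:
\begin{itemize}
\item $\bC$ is an $m\times m$ matrix, and there is a set $S\subset\Z/m\Z$ of at most $w$ elements such that $\bC_{uv}=0$ whenever $u-v\notin S$;
\item $\bM$ is an $m\times k$ matrix whose columns have weight at most $r$.
\end{itemize}
The entries along a diagonal need not be equal, and there is no condition on the rows of $\bM$. The codes of \cite{TZ06,A25a} have $S=\{0,1\}$. We write $|x|$ for the Hamming weight, and logarithms are natural.

\begin{theorem}\label{thm:upper}
There is a constant $K$, depending only on $R$, such that for all $w\geq2$ and $r\geq2$, every $(n,w,r)$-structured code satisfies $d_{\min}\leq Kn^{\alpha(w,r)}$.
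\end{theorem}

We next describe codes that attain this bound. Let $D=w-1$ and $L=\lceil m^{1/D}\rceil$. Define the lower triangular matrix $\bC$ by
\begin{equation}\label{eq:C}
(\bC x)_u=x_u+x_{u-1}+\sum_{i=2}^{D}c_i(u)\,x_{u-L^{i-1}},\qquad 0\leq u<m,
\end{equation}
where $x_u=0$ for $u<0$, and the \emph{taps} $c_i(u)$ are independent uniform bits. Choose the columns of $\bM$ independently and uniformly among the vectors of weight $r$ supported on the first $m_0=\lfloor m-m/\log m\rfloor$ rows. The remaining rows serve as a termination. A message $y$ is encoded by solving $\bC x=\bM y$ from top to bottom, with at most $rk+(w-1)m$ additions.

\begin{theorem}\label{thm:lower}
Fix $w\geq3$ and $r\geq3$. There is a constant $c>0$, depending on $R$, $w$ and $r$, such that this random code satisfies $d_{\min}\geq c\,n^{\alpha(w,r)}$ with probability tending to $1$. For large $n$ there are also codes with this distance in which $\bC$ has the form \eqref{eq:C}, and $\bM$ has column weight $r$ and bounded row weight.
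\end{theorem}

For $r=3$ and $w=3,4,5$, the optimal exponents are therefore $4/5$, $6/7$ and $8/9$. The hypothesis $w\geq3$ matters: for $w=2$, Theorem~\ref{thm:upper} is the bound of \cite{TZ06}, which their codes do not attain \cite{A25a}. Our proof also needs the taps to vary along the diagonals. We do not know whether circulant matrices of weight $w\geq3$ attain the exponent $\alpha(w,r)$.

Since the constant in Theorem~\ref{thm:upper} is uniform, a linear minimum distance forces $wr=\Omega(\log n)$. A different construction gives a converse when $r$ is not too small.

\begin{theorem}\label{thm:growing}
There is a constant $c>0$, depending only on $R$, such that for large $n$, all $w\geq6$ and all $r$ with $\log\log n\leq r\leq\log n$, there is an $(n,w,r)$-structured code with $\bC$ invertible and lower triangular and $d_{\min}\geq c\,n^{1-24/(wr)}$.
\end{theorem}

By Theorems~\ref{thm:upper} and~\ref{thm:growing}, the least value of $w+r$ that allows a linear minimum distance is of order $\sqrt{\log n}$.

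\section{Proof strategy}

If a set $A$ of rows contains the supports of more than $|A|$ columns of $\bH$, then $d_{\min}\leq|A|+1$. A matrix with $D+1$ diagonals has sets of about $V$ rows that contain the supports of nearly as many of its columns, the deficit being $O(V^{1-1/D})$. Such a set can be placed so that it also captures about $k(V/m)^r$ columns of $\bM$. These make up the deficit when $V$ is of order $m^{\alpha}$, which gives Theorem~\ref{thm:upper}.

The lower bounds require us to exclude every other way of forming a light codeword. Let $r\geq3$, and let $U$ be a set of $N\geq r^2$ rows. Suppose that the columns of $\bM$ are independent, uniform among the vectors of weight $r$ supported on $U$, and independent of $\bC$. Given a target distance $d$, put
\[
Z(p)=\E\sum_{x}p^{|\bC x|},
\]
where the sum is over all $x\in\F_2^m$ such that $|x|\leq d$ and $\bC x$ is supported on $U$. Let $E_h$ be the expected number of codewords $(x,y)$ with $|x|\leq d$ and $|y|=h$. When $\bC$ is invertible, the probability that $d_{\min}\leq d$ is at most $\sum_{1\leq h\leq d}E_h$.

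\begin{proposition}\label{prop:moment}
Let $h\geq1$ and $\rho=rh/N$. For every $y$ of weight $h$ and every $\sigma\in\F_2^m$,
\begin{equation}\label{eq:hit}
\Pr(\bM y=\sigma)\leq2^h\rho^{(rh+|\sigma|)/2}.
\end{equation}
If $\Lambda\geq1$ and $\rho\leq\Lambda^{-6}$, then
\[
E_h\leq\Big(\frac{4n}{\Lambda N}\Big)^{rh}Z(p),\qquad\text{where } p=\Lambda\rho^{1-1/r}.
\]
\end{proposition}
\pf Let $s=|\sigma|$. The probability is zero unless $s\leq rh$. Draw $h$ groups of $r$ independent uniform elements of $U$. With probability at least $2^{-h}$ no group contains a repetition, and conditionally on this the groups are distributed as $h$ columns of $\bM$. A sequence of draws with sum $\sigma$ is described by one position for each element of $\sigma$, a pairing of the other positions, and a common value for each pair. There are at most $(rh)^s(rhN)^{(rh-s)/2}$ such descriptions. Dividing by $N^{rh}$ gives \eqref{eq:hit}.

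Next, $2^h\binom kh\leq(2erk/N)^h\rho^{-h}\leq(4n/N)^{rh}\rho^{-h}$. Since $1/2-1/r\geq1/6$, for $s\leq rh$ we have
\[
\rho^{-h+(rh+s)/2}=p^s\Lambda^{-s}\rho^{(1/2-1/r)(rh-s)}\leq p^s\Lambda^{-rh}.
\]
Take $\sigma=\bC x$, sum over $x$ and average over $\bC$. \qed

For the matrix \eqref{eq:C}, a region of volume $V$ contributes a factor $e^{O(pV)}$ to $Z(p)$, from the choice of the ones of $\bC x$ inside it. On the other hand, the random taps make a non-zero signal spread in all $D$ directions, so keeping it inside the region costs a factor $e^{-\Omega(V^{1-1/D})}$. Proposition~\ref{prop:Z} makes this precise, and the resulting balance gives the same exponent as the upper bound.

\section{Proof of Theorem~\ref{thm:upper}}

Let $D=w-1$. After a cyclic shift of the columns of $\bC$, we may assume that $0\in S$. Column $v$ of $\bC$ is supported on $v+S$. We first find sets of any prescribed size that are almost stable under addition of $S$.

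\begin{lemma}\label{lem:stable}
For $1\leq V\leq m$, there are sets $A,B\subset\Z/m\Z$ such that $B+S\subset A$, $V\leq|A|\leq2V$ and $|A\setminus B|\leq4eV^{1-1/D}$.
\end{lemma}
\pf If $V<(2e)^D$, take $B$ empty and any $A$ of size $\lceil V\rceil$. If $S$ generates a subgroup of order less than $V$, take for $A=B$ a union of cosets. Assume that neither case occurs.

Let $h_t$ be the size of the $t$-fold sumset $tS$, with $h_0=1$. We bound its growth by a standard argument on monomials, which goes back to Macaulay \cite{M27}. Write $S=\{s_0,\dots,s_D\}$, with repetitions if necessary. Represent each element of $tS$ as $\sum\nu_is_i$, using the lexicographically smallest $\nu\in\Z_{\geq0}^{D+1}$ with $\sum\nu_i=t$. Let $\mathcal N_t$ be the set of these vectors. Lowering a positive coordinate of a vector of $\mathcal N_{t+1}$ by one gives a vector of $\mathcal N_t$. Hence
\[
(t+1)h_{t+1}=\sum_{\nu\in\mathcal N_{t+1}}\sum_i\nu_i\leq\sum_{\nu\in\mathcal N_t}\sum_i(\nu_i+1)=(t+1+D)h_t.
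\]
We also have $h_{t+1}\leq\binom{t+1+D}{D}\leq(e(t+1+D)/D)^D$, and so
\[
h_{t+1}-h_t\leq\frac{D}{t+1+D}\,h_{t+1}\leq e\,h_{t+1}^{1-1/D}.
\]
Choose $t$ with $h_t<V\leq h_{t+1}$, and let $B=tS$ and $A=(t+1)S$. Since $|A|\geq(2e)^D$, the last inequality gives $|A|\leq2|B|<2V$, and then $|A\setminus B|\leq2eV^{1-1/D}$. \qed

We now show that a few translates of $A$ capture many columns of $\bM$.

\begin{lemma}\label{lem:cover}
Let $r\leq m$, $0<\theta\leq1$ and $|A|\geq\theta m/r$. There is a set $G\subset\Z/m\Z$ of size $r$ such that $G+A$ contains the supports of at least $k(\theta/2e)^r$ columns of $\bM$.
\end{lemma}
\pf Fix a column, and say that $G$ covers it if $G+A$ contains its support. Let $P_j$ be the proportion of sets of size $j$ that cover it, which is non-decreasing in $j$. Form a random set by keeping each element of $\Z/m\Z$ independently with probability $r/m$. A given row lies in the sum of this set and $A$ with probability at least $1-e^{-\theta}\geq\theta/2$. Increasing events are positively correlated \cite{H60}, so the column is covered with probability at least $(\theta/2)^r$. Every covering set has a covering subset of size at most $r$. Therefore
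\[
(\theta/2)^r\leq\sum_{j\leq r}\binom mj\Big(\frac rm\Big)^jP_j\leq e^rP_r.
\]
The lemma follows by averaging over the sets of size $r$. \qed

\pf[Proof of Theorem~\ref{thm:upper}] Let $\theta=K_0m^{\alpha-1}$, with $K_0\geq2$ to be chosen. If $\theta\geq1$, the bound $d_{\min}\leq m+1$ suffices. Otherwise $m^{1/r}\geq m^{1-\alpha}>2$, so $r\leq2\sqrt m\leq\theta m$. Apply Lemma~\ref{lem:stable} with $V=\theta m/r$, and then Lemma~\ref{lem:cover}. The columns of $\bC$ indexed by $G+B$ are supported on $G+A$, and
\[
|G+A|-|G+B|\leq r|A\setminus B|\leq4er(\theta m)^{1-1/D}.
\]
So $G+A$ contains the supports of more than $|G+A|$ columns of $\bH$ as soon as
\[
Rm(\theta/2e)^r>4er(\theta m)^{1-1/D}.
\]
Since $(1-\alpha)(r-1+1/D)=1/D$, this reads $K_0^{r-1+1/D}>4er(2e)^r/R$. A constant $K_0$ depending only on $R$ satisfies it for all $r\geq2$. We obtain $d_{\min}\leq|G+A|+1\leq2K_0m^{\alpha}+1$. \qed

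\section{Proof of Theorem~\ref{thm:lower}}

In this section $D=w-1\geq2$ is fixed, $\bC$ is the random matrix \eqref{eq:C}, and $U=[0,m_0)$. Intervals are intervals of integers. Our aim is the following estimate.

\begin{proposition}\label{prop:Z}
There is a constant $K$, depending only on $D$, with the following property. For fixed $\gamma>0$ and large $m$, if $1\leq d\leq m^{1-\gamma}$ and $1/m\leq p\leq m^{-\gamma}$, then
\[
\log Z(p)\leq1+mp^2\log^{7D}m+\max\big(0,\,Kpd-d^{1-1/D}\big).
\]
\end{proposition}

The hypotheses on $d$, $p$ and $m$ remain in force until this proposition is proved.

\subsection*{Notation and definitions}

Let $\be_1,\dots,\be_D$ be the standard basis of $\Z^D$. For $z\colon\Z^D\to\F_2$, put
\[
(\nabla z)(v)=z(v)+z(v-\be_1)+\sum_{i=2}^Dc_i(v)\,z(v-\be_i),
\]
where the taps $c_i(v)$ are again independent uniform bits. We write points as $v=(t,j)$, and call $t\in\Z$ the \emph{time} and $j\in\Z^{D-1}$ the \emph{line}. For finitely supported $\sigma$, the equation $\nabla z=\sigma$ has a unique solution $z^\sigma$ that vanishes outside some translate of $\Z_{\geq0}^D$. It is computed recursively, and $z^\sigma(v)$ depends only on the taps at points that are coordinatewise at most $v$. A finitely supported $z$ equals $z^{\nabla z}$, so for given taps it is determined by $\nabla z$.

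For finitely supported $z$, let $W(z)=\E\,p^{|\nabla z|}$. By independence,
\begin{equation}\label{eq:W}
W(z)=\prod_{v\in\Z^D}\psi\big(z(v),z(v-\be_1),\dots,z(v-\be_D)\big),
\end{equation}
where $\psi(\xi_0,\dots,\xi_D)$ equals $(1+p)/2$ if one of $\xi_2,\dots,\xi_D$ is non-zero, and $p^{|\xi_0+\xi_1|}$ otherwise. Thus $p\leq\psi\leq1$ and $\psi(0,\dots,0)=1$. Finally, let $\Omega=[-2L,2L]^D$, which has $O(m)$ points, and let $\eta=\log^{-3}m$.

\medskip
Our first step is to move the problem to $\Z^D$. A light vector can be cut in places where it has few ones, so the cost is much smaller than a surface term.

\begin{lemma}\label{lem:unroll}
We have $Z(p)\leq\sum_zW(z)\exp(\eta|z|^{1-1/D})$, where $z$ ranges over the vectors of weight at most $d$ supported on $\Omega$.
\end{lemma}
\pf Let $\eta'=\log^{-5}m$. Extend \eqref{eq:C} to all $u\in\Z$ with further independent taps, and call the resulting operator $\widetilde\bC$.

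Let $x$ be counted in $Z(p)$. For $0\leq j\leq J=\lfloor(m-m_0)/L^{D-1}\rfloor$, let $\tau_j=m_0+jL^{D-1}$, and let $V_j$ be the weight of $x$ on $[0,\tau_j)$. Some $j\geq1$ satisfies $V_j-V_{j-1}\leq\eta'V_j^{1-1/D}$. Otherwise concavity would give $V_j^{1/D}-V_{j-1}^{1/D}>\eta'/D$ for all $j\geq1$, and so $d^{1/D}\geq\eta'J/D$. This is impossible, because $J\geq L/(2\log m)$ and $d^{1/D}\leq Lm^{-\gamma/D}$.

Take the first such $j$, and let $x'$ be equal to $x$ on $[0,\tau_j)$ and zero elsewhere. Then $\widetilde\bC x'$ agrees with $\bC x$ on $[0,\tau_j)$ and has at most $D(V_j-V_{j-1})$ other ones. For given taps, $x'$ determines $\bC x$, and hence $x$. As $p\geq1/m$, we get
\begin{equation}\label{eq:cut}
Z(p)\leq\sum_{x'}m^{D\eta'|x'|^{1-1/D}}\;\E\,p^{|\widetilde\bC x'|},
\end{equation}
where $x'$ now ranges over all vectors of weight at most $d$ supported on $[0,m)$.

Let $\pi(v)=\sum_iv_iL^{i-1}$. For each $o\in[0,L)^{D-1}$, the map $\pi$ is a bijection from $\Delta_o=(o+[0,L)^{D-1})\times\Z$ to $\Z$. Let $z$ be equal to $x'\circ\pi$ on $\Delta_o$ and zero elsewhere. It is supported on $\Omega$, has the same weight as $x'$, and determines $x'$. Call $(v,i)$ an \emph{exit} if $z(v)=1$ and $v+\be_i\notin\Delta_o$. For uniformly random $o$, the lowest $D-1$ digits in base $L$ of $u-\pi(o,0)$ are uniform for every $u$, so the mean number of exits is $(D-1)|z|/L$. We can therefore choose $o$ so that the number $q$ of exits satisfies $q\leq D|z|/L\leq D\eta'|z|^{1-1/D}$.

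The expectation in \eqref{eq:cut} is a product of factors $\psi$ indexed by $u\in\Z$. For $v\in\Delta_o$, the factor of \eqref{eq:W} at $v$ equals the factor of this product at $\pi(v)$, unless $\pi(v)=\pi(v'+\be_i)$ for an exit $(v',i)$. Outside $\Delta_o$, at most $q$ factors of \eqref{eq:W} differ from $1$. Hence $\E\,p^{|\widetilde\bC x'|}\leq p^{-2q}W(z)$. The lemma follows, since $3D\eta'\log m\leq\eta$. \qed

We now show that a non-zero signal spreads. Tile $\Z^D$ by the translates of $[0,T)\times[0,b)^{D-1}$ under $T\Z\times(b\Z)^{D-1}$. We call the tiles \emph{blocks} and index them by $\Z^D$ in the natural way. Let $\mathcal G$ be the directed graph on blocks with edges from $a$ to $a+\be_1$ and to $a+\be_1+\be_i$ for $2\leq i\leq D$. These $D$ steps form a basis of $\Z^D$, so $\mathcal G$ is a copy of the usual cubic lattice. An edge from $a$ to $a'$ is \emph{dead for $\sigma$} if $z^\sigma$ has a one in block $a$ and vanishes on block $a'$.

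\begin{lemma}\label{lem:dead}
For every $\epsilon\in(0,1)$ there are $b$, $T$ and $K_1$, depending only on $\epsilon$ and $D$, such that for every finitely supported $\sigma$ and every finite set $F$ of edges,
\[
\Pr(\text{all edges of $F$ are dead for }\sigma)\leq K_1^{|\sigma|}\epsilon^{|F|}.
\]
\end{lemma}
\pf The \emph{cell} of an edge leaving block $0$ is $Q=[0,2T)\times[-b,2b)^{D-1}$. Cells of other edges are defined by translation. Consider first one edge leaving block $0$, and suppose that $\sigma$ vanishes on $Q$. Write $z=z^\sigma$ and condition on all taps outside $Q$. This fixes the values $z(v-\be_i)$ with $v\in Q$ and $v-\be_i\notin Q$.

Let $O$ be the event that $z$ has a one in block $0$, and let $J=[-b,b)^{D-1}$. Call a time $t\in[T-1,2T-1)$ \emph{empty} if $z(t,j)=0$ for all $j\in J$. We claim that
\begin{equation}\label{eq:empty}
\Pr(O\text{ holds and $t$ is empty})\leq2^{-b}.
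\end{equation}
Call a line $j\in J$ \emph{excited} if $z(t',j-\be_i)=1$ for some $t'\in[0,t]$ and some $i\geq2$. On a line that is not excited, $z$ is constant during $[0,t]$. Suppose that $O$ holds and $t$ is empty. Then every line $j\in J$ carrying a one during $[0,t]$ is excited, so some line $j-\be_i$ also carries a one during $[0,t]$. Starting in block $0$ and iterating, we find at least $b$ excited lines in $J$. Now reveal the taps of $Q$ line by line, in lexicographic order. We know whether a line $j$ is excited before its taps are revealed, and if it is, $z(t,j)$ is a uniform bit. The first $b$ of these bits must all be zero, which proves \eqref{eq:empty}. By Markov's inequality, the probability that $O$ holds and at least $T/2$ times are empty is at most $2^{1-b}$.

Next, reveal the taps of $Q$ in order of time instead, and lexicographically at each time. Let $j^*$ be the coordinatewise largest line of the block at the head of the edge. If $t$ is not empty, pick $j\in J$ with $z(t,j)=1$, and an increasing lattice path from $j$ to $j^*$. This path has at most $3bD$ points. Given the taps revealed before it, $z(t+1,j)$ is either equal to $1$ or uniform. Each later value of $z(t+1,\cdot)$ on the path is uniform whenever the previous one is $1$. So each non-empty time $t$ gives $z(t+1,j^*)=1$ with conditional probability at least $2^{-3bD}$. Altogether, the edge is dead with probability at most
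\[
2^{1-b}+(1-2^{-3bD})^{T/2}.
\]
Let $\chi=2\cdot3^{D-1}D$. Choosing first $b$ and then $T$, we make this quantity at most $\epsilon^{\chi}$.

Finally, sort the edges of $F$ into $\chi$ classes according to their direction and to their tail modulo $2\Z\times(3\Z)^{D-1}$. In one class, the cells are distinct boxes of a common grid. So some class contains at least $|F|/\chi-|\sigma|$ edges on whose cells $\sigma$ vanishes. The taps in the lexicographically last of these cells have no influence on the values of $z^\sigma$ in the others. We may therefore apply the conditional bound above to one cell after another, starting with the last. This gives the result with $K_1=\epsilon^{-\chi}$. \qed

A \emph{cluster} is a non-zero vector $z$ of weight at most $d$ whose support lies in $\Omega$ and is connected, two points being adjacent when their $\ell_\infty$-distance is $1$. It is \emph{small} if $|z|\leq\log^3m$, and \emph{large} otherwise. Small clusters are controlled by the accumulator alone.

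\begin{lemma}\label{lem:small}
$\sum_{z\text{ small}}W(z)\exp(\eta|z|^{1-1/D})\leq mp^2\log^{7D}m$.
\end{lemma}
\pf Fix the taps. On the lexicographically first line where $z$ is non-zero, we have $(\nabla z)(v)=z(v)+z(v-\be_1)$. Hence $|\nabla z|\geq2$. Moreover, $\nabla z$ determines $z$, and it is supported on a cube centred in $\Omega$ of volume $V\leq(3\log^3m)^D$. As $Vp\leq1$, we have
\[
\sum_{z\text{ small}}p^{|\nabla z|}\leq|\Omega|\sum_{s\geq2}\binom Vsp^s\leq|\Omega|(Vp)^2.
\]
The exponential factor is at most $e$, and it remains to average over the taps. \qed

For large clusters we use contours. Given a finite set $Y$ of blocks, let $\partial Y$ be the set of edges of $\mathcal G$ with exactly one end in $Y$. Half of these edges leave $Y$ and half enter it. The Loomis--Whitney inequality \cite{LW49} gives
\begin{equation}\label{eq:iso}
|\partial Y|\geq2D|Y|^{1-1/D}.
\end{equation}
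A finite set of edges that meets every unit square of $\mathcal G$ an even number of times equals $\partial Y$ for a unique finite $Y$. Indeed, the unit squares generate the cycle space, and the complement of a box is connected because $D\geq2$. (See \cite{T13} for this way of handling boundaries.)

Say that two edges are \emph{linked} if they lie on a common undirected path of length at most $2D$. The \emph{contours} of a finite set $X$ are the connected components of $\partial X$ for this relation. The edges of a unit square are pairwise linked, so each contour $\Gamma$ is the boundary of a finite set $\Int\Gamma$. By uniqueness, $X$ is the symmetric difference of the sets $\Int\Gamma$. By \eqref{eq:iso}, $|\Int\Gamma|\leq|\Gamma|^2/16$. Each edge is linked to a bounded number of others, so at most $A^g$ connected sets of $g$ edges contain a given edge, where $A$ depends only on $D$.

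\begin{lemma}\label{lem:large}
There is a constant $K$, depending only on $D$, such that with $\lambda=\max(0,Kp-d^{-1/D})$,
\[
\sum_{z\text{ large}}W(z)\exp\big(\eta|z|^{1-1/D}-\lambda|z|\big)\leq1.
\]
\end{lemma}
\pf Let $\epsilon$ be a constant to be chosen in terms of $D$. Take $b$, $T$ and $K_1$ from Lemma~\ref{lem:dead}, let $\beta=Tb^{D-1}$ be the volume of a block, and let $K=2K_1w\beta$. We attach to each large cluster a witness that specifies many dead edges, and then sum over witnesses.

\smallskip
\emph{Filling the small holes.} Let $z$ be a large cluster, and let $X$ be the set of blocks that meet its support. Two adjacent points of the support lie in blocks joined by an undirected path of length at most $2D$. This path meets $\partial X$ in an even number of edges, all in the same contour, so it meets every contour evenly. It follows that each set $\Int\Gamma$ either contains $X$ or is disjoint from it. Call $\Gamma$ \emph{short} if $|\Gamma|<\log m$, and \emph{long} otherwise. Since $|X|\geq|z|/\beta>\log^2m$, the interior of a short contour is disjoint from $X$.

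Let $Y$ be the symmetric difference of the interiors of the long contours. Then $\partial Y$ is the union of the long contours, $X\subset Y$, and $Y\setminus X$ is covered by the interiors of the short contours.

\smallskip
\emph{The witness.} If $|Y|\leq2|X|$, let $\mathcal F$ be the empty family. Otherwise there is some $g<\log m$ such that at least $|Y|/g^4$ contours have size $g$. If there were none, we would have $|Y\setminus X|\leq|Y|\sum_{g\geq1}1/(16g^2)<|Y|/2$. Take the least such $g$, and let $\mathcal F$ be the family of contours of size $g$. The \emph{witness} of $z$ is the pair $(Y,\mathcal F)$, and its \emph{size} is
\[
f=|\partial Y|+\sum_{\Gamma\in\mathcal F}|\Gamma|\geq1.
\]
Consider the edges that leave $Y$, together with those that enter $\Int\Gamma$ for some $\Gamma\in\mathcal F$. These $f/2$ edges are determined by the witness. They belong to $\partial X$ and their heads are outside $X$, so they are dead for $\sigma=\nabla z$. Moreover, $\sigma$ is supported on a set of at most $w\beta|Y|$ points determined by $Y$, namely the blocks of $Y$ and their translates by $\be_1,\dots,\be_D$.

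\smallskip
\emph{The number of witnesses.} There are at most $2D|\Omega|A^g\leq m^2A^g\leq(e^2A)^g$ possible long contours of size $g$. Summing over the compositions of $f_1$, we find at most $(2e^2A)^{f_1}$ possible sets $Y$ with $|\partial Y|=f_1$. Every contour has an edge with an end in $Y$. Given $Y$ and $g$, the number of families of $q\geq|Y|/g^4$ contours of size $g$ is therefore at most
\[
\big(2eD|Y|A^g/q\big)^q\leq\big(2eDg^4A^g\big)^q\leq\big(2e^5DA\big)^{gq}.
\]
Summing over $f_1$ and $g$, we see that there are at most $A_1^f$ witnesses of size $f$, where $A_1$ depends only on $D$, and not on $b$ or $T$.

\smallskip
\emph{Volume and surface.} We claim that
\begin{equation}\label{eq:balance}
\eta|z|^{1-1/D}-\lambda|z|\leq2f-Kp|Y|/2.
\end{equation}
By \eqref{eq:iso}, $\eta|z|^{1-1/D}\leq\eta\beta|Y|^{1-1/D}\leq f$. It remains to see that $Kp|Y|/2\leq\lambda|z|+f$. If $\mathcal F$ is empty, then $|Y|\leq2|z|\leq2d$, and so
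\[
Kp|Y|/2\leq(\lambda+d^{-1/D})|Y|/2\leq\lambda|z|+|Y|^{1-1/D}\leq\lambda|z|+f.
\]
Otherwise $f\geq|Y|/g^3\geq|Y|/\log^3m\geq Kp|Y|/2$, because $p\leq m^{-\gamma}$.

\smallskip
\emph{Summation.} Fix a witness. For given taps, distinct clusters $z$ give distinct vectors $\sigma=\nabla z$. By Lemma~\ref{lem:dead}, the sum of $W(z)$ over the clusters with this witness is at most
\[
\sum_\sigma p^{|\sigma|}K_1^{|\sigma|}\epsilon^{f/2}\leq(1+K_1p)^{w\beta|Y|}\epsilon^{f/2}\leq e^{Kp|Y|/2}\epsilon^{f/2},
\]
where $\sigma$ ranges over the vectors supported on the set determined by $Y$. With \eqref{eq:balance}, the sum in the lemma is at most $\sum_{f\geq1}(A_1e^2\sqrt\epsilon)^f$. This equals $1$ when $\sqrt\epsilon=1/(2e^2A_1)$. \qed

\pf[Proof of Proposition~\ref{prop:Z}] Split each $z$ in Lemma~\ref{lem:unroll} into its connected components $z_1,z_2,\dots$, which are clusters. Each factor of \eqref{eq:W} involves at most one of them, so $W(z)=\prod_iW(z_i)$. We also have $|z|^{1-1/D}\leq\sum_i|z_i|^{1-1/D}$ and $\sum_i|z_i|\leq d$. Hence
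\[
Z(p)\leq e^{\lambda d}\prod_{z\text{ cluster}}\Big(1+W(z)\exp\big(\eta|z|^{1-1/D}-\lambda|z|\big)\Big).
\]
Take logarithms and apply Lemmas~\ref{lem:small} and~\ref{lem:large}. \qed

We can now combine Propositions~\ref{prop:moment} and~\ref{prop:Z}.

\medskip
\pf[Proof of Theorem~\ref{thm:lower}] Here $N=m_0\geq m/2$. Fix a constant $\Lambda\geq4e^3n/N$, and let $d=\delta m^\alpha$. Since $\alpha(r-1+1/D)=r-1$, we can choose the constant $\delta\in(0,1)$ so that
\[
(K\Lambda d)^r/N^{r-1}\leq d^{1-1/D}.
\]
Let $1\leq h\leq d$, $\rho=rh/N$ and $p=\Lambda\rho^{1-1/r}$. We have $\rho=O(m^{\alpha-1})$, so both propositions apply for large $m$, with $\gamma=(1-\alpha)/2$. As $r\geq3$,
\[
mp^2\log^{7D}m\leq rh\cdot2\Lambda^2\rho^{1/3}\log^{7D}m\leq rh.
\]
By the weighted inequality of arithmetic and geometric means,
\[
Kpd=(rh)^{1-1/r}\big((K\Lambda d)^r/N^{r-1}\big)^{1/r}\leq rh+d^{1-1/D}.
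\]
Therefore $Z(p)\leq e^{1+2rh}$ and $E_h\leq e^{1-rh}$.

For fixed $h$, we may also apply the two propositions with $\log m$ in place of $\Lambda$. Then $p=O(m^{-2/3}\log m)$, so $mp^2\log^{7D}m\to0$ and $Kp\leq m^{-1/2}\leq d^{-1/D}$. Thus $Z(p)$ is bounded and $E_h\to0$. By dominated convergence, $\sum_{1\leq h\leq d}E_h\to0$, which proves the first assertion.

For the second, run the same argument with $2k$ columns in $\bM$, which only changes the constants. Then delete every column that meets a row of $\bM$ of weight more than $1+8kr^2/N$, a bounded quantity. On average, the rows of a given column contain at most $2kr^2/N$ ones from other columns, so it is deleted with probability at most $1/4$. With probability at least $1/2$, at least $k$ columns remain, and we keep $k$ of them. Deleting columns does not decrease the minimum distance. \qed

\section{Proof of Theorem~\ref{thm:growing}}

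We use many short accumulators in parallel, and feed their final values to the encoder of a good code. The point is to lay out this encoder on few diagonals. Good codes are routed through lattices in a similar spirit in \cite{Ba23}.

We rely on two classical results. Spielman \cite{S96} gives, in every dimension, binary linear codes with rate and relative distance bounded below, whose encoders are XOR circuits of linear size and logarithmic depth. Bene\v{s} \cite{Be65} shows that every permutation of $[0,2^\nu)$ is a product of $2\nu-1$ stages, each of which exchanges disjoint pairs of elements at a common distance $2^a$, with $a<\nu$.

\begin{lemma}\label{lem:route}
There are absolute constants $c_0,K_0>0$ with the following property. Let $q=2^\nu$ be large, let $D\geq1$, and let $L=2^{\lceil\nu/D\rceil}$. There are a set $I\subset[0,3q)$ of size at least $c_0q$ and a sequence of at most $K_0L\nu^3$ binary $3q\times3q$ matrices such that:
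\begin{itemize}
\item their non-zero entries $(u,v)$ satisfy $u-v\in\{0,\pm q,\pm1,\pm L,\dots,\pm L^{D-1}\}$;
\item their product maps every non-zero vector supported on $I$ to a vector of weight at least $c_0q$.
\end{itemize}
\end{lemma}
\pf Take Spielman's encoder for a dimension equal to a small constant times $q$. By inserting binary trees, we may assume that fan-in and fan-out are at most $2$, that the depth is $O(\nu^2)$, and that there are at most $q$ inputs and gates. Give each of them its own coordinate in $[q,2q)$, and let $I$ be the set of input coordinates. The circuit can then be evaluated in $O(\nu^2)$ rounds, each consisting of additions $z_i\leftarrow z_i+z_j$ on disjoint pairs. A round is carried out by a permutation that makes these pairs adjacent, one matrix of additions, and the inverse permutation.

It remains to carry out a Bene\v{s} stage with $O(L)$ matrices. Write its distance as $jL^i$, with $j<L$ and $i<D$. One matrix moves the bits that must go up to $[2q,3q)$, and those that must go down to $[0,q)$. The next $j$ matrices shift these two parts by $L^i$ and $-L^i$ respectively, and leave the middle part unchanged. A last matrix moves the bits back to $[q,2q)$. \qed

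\pf[Proof of Theorem~\ref{thm:growing}] Let $D=\lfloor w/2\rfloor-2$, so that $D\geq1$ and $D+1\geq w/4$. Let $q=2^\nu$ be the largest power of $2$ with $q^{1+1/D}\leq m/\log^4m$, and let $\ell=\lfloor m/(9q)\rfloor$. Since $L\leq2q^{1/D}$, for large $m$ we have
\[
K_0L\nu^3\leq\ell\leq m^{4/w}\log^4m.
\]
As $r\geq\log\log n$, this gives $\ell^{1/r}\leq e^4n^{4/(wr)}$.

Split the first $9q\ell$ coordinates into $3\ell$ consecutive layers of size $3q$. Define $\bC$ on layer $t$ by
\[
(\bC x)^{(t)}=x^{(t)}+\bA_tx^{(t-1)},\qquad1\leq t\leq3\ell,\qquad x^{(0)}=0,
\]
and let it be the identity on the remaining coordinates. The matrices $\bA_{\ell+1},\dots,\bA_{2\ell}$ are those of Lemma~\ref{lem:route}, padded with identity matrices, and the other $\bA_t$ are identity matrices. Then $\bC$ is invertible and lower triangular, with at most $2D+4\leq w$ diagonals. Let $U$ consist of the positions of $I$ in the first $\ell$ layers, so that $N\geq c_0q\ell\geq c_0m/10$. Choose $\bM$ as in Proposition~\ref{prop:moment}.

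Fix a constant $\Lambda\geq4e^3n/N$, and let $d=\lfloor\delta n^{1-24/(wr)}\rfloor$, where $\delta>0$ will be small in terms of $R$ only. In particular $d<c_0q\ell$. Suppose that $|x|\leq d$ and that $\bC x$ is supported on $U$. Then $x^{(\ell)}$ is supported on $I$. It must be zero, or else each of the last $\ell$ layers would have weight at least $c_0q$. So $x$ is supported on $U$, and consists of runs of ones along the $|I|$ accumulators, each run contributing $2$ to $|\bC x|$. Specifying the starts and the lengths of the runs, we find at most $\binom Na\min(\ell^a,\binom da)$ such vectors with $a$ runs. Hence
\[
\log Z(p)\leq\min\big(N\ell p^2,\;2p\sqrt{Nd}\big).
\]

Suppose first that $\rho=rh/N\leq\Lambda^{-6}$, and let $p=\Lambda\rho^{1-1/r}$. If $\rho\leq(\ell\Lambda^2)^{-3}$, then $N\ell p^2\leq rh\cdot\ell\Lambda^2\rho^{1/3}\leq rh$. Otherwise
\[
2p\sqrt{Nd}\leq rh\cdot2\Lambda(\ell\Lambda^2)^{3/r}\sqrt{d/N}\leq rh
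\]
for small $\delta$, by the bound on $\ell^{1/r}$. In both cases Proposition~\ref{prop:moment} gives $E_h\leq e^{-2rh}$, and these terms sum to less than $1/2$.

Suppose now that $|y|>h_0=\lfloor\Lambda^{-6}N/r\rfloor$. Condition on all but $h_0$ of the columns selected by $y$, and apply \eqref{eq:hit}. For every $\sigma$ we obtain
\[
\Pr(\bM y=\sigma)\leq2^{h_0}\Lambda^{-3rh_0}\leq e^{-c_1n},
\]
where $c_1>0$ depends only on $R$. For small $\delta$, there are at most $e^{c_1n/2}$ words $(x,y)$ of weight at most $\delta n$. The expected number of non-zero codewords of weight at most $d$ is therefore less than $1$, and some choice of $\bM$ gives $d_{\min}>d$. \qed

\end{document}
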